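# Quantized Multiplication of Gaussian Matrices with Small Lookup Tables: A Threshold at Two Lookups per Word

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent standard Gaussian vectors are quantized, at a fixed rate $R>R^*\approx0.906$ bit per entry, into words over an alphabet of size $K$. Their inner product is decoded as a sum of table lookups, each addressed by one word from each vector. We study the smallest gap to the information-theoretic limit, over all dimensions, encoders and tables, when $\tau$ lookups per word are allowed. As $K\to\infty$, this gap is $(2-\tau+o(1))\frac{R\ln\ln K}{2\ln K}$ for $1\le\tau<2$, is $(\ln K)^{-2+o(1)}$ for $\tau=2$, and is at most a negative power of $K$ for $\tau>2$. The table size is therefore exponential in the inverse gap below two lookups per word, while polynomial size suffices above two. The polynomial bound comes from quantizers built on expander graphs, for which we give no efficient encoder. The lower bounds come from a rigidity theorem: a nearly optimal scheme whose lookups split into separate groups is close to a product quantizer.

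## I. Introduction

When both factors of a matrix product are quantized column by column, each entry of the product must be estimated from two short descriptions. Ordentlich and Polyanskiy [2] found the least distortion $\Gamma(R)$ with which this can be done for Gaussian matrices at rate $R$. An attractive way to decode is to skip de-quantization: the stored words serve as addresses into lookup tables (LUTs), and the fetched values are added. This is fast only while the tables are small.

Kaplan and Ordentlich [1] showed that table size can be traded for lookups. Their hierarchical quantizer describes each block of $d$ coordinates by $M$ words and spends $M$ lookups per word, so the table need not grow with the rate. It still grows with the dimension, as it has at least $4^d$ entries. The best $d$-dimensional quantizers lose about $\frac{\ln d}{2d}$ nats per entry. Approaching $\Gamma(R)$ to within $\varepsilon$ by this route therefore takes tables that are exponential in $1/\varepsilon$.

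We ask whether additional lookups can remove this cost too, and how many are needed. For every fixed rate above $R^*$, the answer changes abruptly at two lookups per word (Theorem 1).

With one lookup per word, product quantization is optimal to first order, even against joint encoders and tables that do not hold inner products. Between one and two lookups, only the leading constant improves, and it falls linearly to zero. With $2+\delta$ lookups, tables of total size polynomial in $1/\varepsilon$ suffice. This last result is uniform in the rate, provided each word accounts for sufficiently many coordinates (Theorem 2). With a variable-rate overload mechanism, the same tables can also be reused across layers, as in [1] (Corollary 1).

The results are asymptotic and concern independent Gaussian inputs. Encoding complexity is unrestricted, and above the threshold we prove only an upper bound on the gap. The value two refers to lookups addressed by one stored word from each vector. Decoders that first unpack the words, or that read overlapping windows of bits, lie outside this model.

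**Related Work:** LUT decoding of product quantizers was developed in [3], and [4] optimizes within that class for Gaussian data. The $\frac{\ln d}{2d}$ redundancy of block source codes is classical [5], [6]. Our lower bounds do not assume a block structure; they derive one. Practical formats are compared with $\Gamma(R)$ in [7].

Additive quantizers [8] and sparse regression codes [9] sum codewords from many dense codebooks, and the latter attain the Gaussian rate-distortion function. When both vectors are quantized, however, direct decoding takes a lookup for every pair of words. Coupling short codes along a trellis or a sparse graph is also an established idea [10], [11], and trellises are used for language-model weights [12]. The construction closest to ours is tree quantization [13], in which neighboring codebooks on a tree share coordinates. We borrow this layout, but use an expander whose two sides hold the words of the two different vectors. This is what makes each edge cost a single lookup.

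The upper bound uses the soft-covering method [14]. The lower bound starts from the eigenvalue argument of [2]. Lemma 5 adapts the Fourier argument of Gowers and Hatami [15] and the orthogonalization argument in de la Salle [16]. Conditioning on a small random set of variables is familiar from [17].

## II. Graph Quantizers

Rates are in nats. Let $X,Y\sim\mathcal N(0,I_n)$ be independent. Let $R^*\approx0.628$ be the positive root of $e^{2R}=1+4R$. We assume $R>R^*$ throughout, and write
$$D=e^{-2R}<\tfrac12,\qquad \theta=1-D,\qquad \phi(x)=2x-x^2,\qquad k=\ln K .$$
In this range, the infimum of $\frac1n\mathbb E(X^\top Y-\hat s)^2$ over all dimensions, rate-$R$ encoders and decoders $\hat s$ is $\Gamma(R)=\phi(D)$ [2].

An *$(R,K,\tau)$ scheme* consists of:

- integers $n,N$ with $Nk\le nR$;
- encoders producing $A=f(X)\in[K]^N$ and $B=f'(Y)\in[K]^N$;
- a bipartite *lookup graph* whose sides $\mathcal A,\mathcal B$ index the words of $A$ and $B$, with an edge set $\mathcal E$ of size at most $\tau N$;
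- an arbitrary table $\mathcal L_{uv}:[K]^2\to\mathbb R$ for each edge.

Its estimate and its *loss* are
$$\hat s=\sum_{uv\in\mathcal E}\mathcal L_{uv}(a_u,b_v),\qquad \varepsilon=\frac{\frac1n\mathbb E(X^\top Y-\hat s)^2-\Gamma(R)}{|\Gamma'(R)|},$$
where $a_u,b_v$ are the words of $A,B$ and $|\Gamma'(R)|=4D\theta$. To first order, $\varepsilon$ is the rate wasted. Let $\varepsilon^*(R,K,\tau)$ be the infimum of the loss. Randomization does not lower it, since the randomness can be fixed. With a fixed scaling factor and no dither, the scheme of [1] with nesting ratio $q$ has $K=q^d$ and $\tau=M$.

**Theorem 1.** Fix $R>R^*$ and $\tau$, and let $K\to\infty$. There are constants $c,C>0$, depending only on $R$, such that:

(a) if $1\le\tau<2$, then $\displaystyle\varepsilon^*=(2-\tau)\frac{R\ln k}{2k}+O\Big(\frac{\ln\ln k}{k}\Big)$;

(b) if $\tau=2$, then $\displaystyle\frac c{k^2}\le\varepsilon^*\le\frac{C\ln^2k}{k^2}$;

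(c) if $\tau>2$, then $\varepsilon^*\le K^{-c\min(\tau-2,1)}$.

The upper bounds are proved in this section and the lower bounds in Section III. For the rest of this section, $c,C$ denote positive absolute constants that may change from line to line.

### A. Proposed Graph Quantizers

For every $h=3\cdot2^j$ there is a cubic bipartite graph $\mathcal H$ with $h$ vertices on each side and second eigenvalue at most $2\sqrt2$ [18]. In particular, at least $|S|/12$ edges leave any set $S$ of at most $h$ vertices.

Given $\delta\in(0,1]$, let $L\ge0$ be the least integer with $3L+1\ge1/\delta$. Our lookup graph is obtained by replacing each edge of $\mathcal H$ by a path of length $2L+1$. It is connected and bipartite, with
$$N=(3L+1)h,\qquad |\mathcal E|=2N+h\le(2+\delta)N .$$
Give the edges of each path the weights $p_{uv}=p_{vu}=\frac13,\frac23,\dots,\frac23,\frac13$. The edge weights at every vertex sum to one. Put $p_{uu}=1$, and $p_{uv}=0$ for all other pairs.

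For $U\subset\mathcal A$ and any vertex $v$, let $p_v(U)=\sum_{u\in U}p_{uv}$. Then $p_v(\mathcal A)=1$ and $\sum_vp_v(U)=2|U|$. Define
$$\beta(U)=\#\{v:p_v(U)\in\{\tfrac13,\tfrac23\}\},\qquad t(U)=\min(|U|,N-|U|).$$

**Lemma 1.** We have $t(U)\le C\beta(U)/\delta$. For each $\beta\ge1$, at most $(8N)^\beta$ sets have $\beta(U)=\beta$.

**Proof.** Call $v$ black, white or grey according as $p_v(U)$ is $1$, $0$ or neither. All grey vertices lie in $\mathcal B$, and no edge joins black to white. At most $3\beta$ paths contain a grey vertex, and every other path has a single color.

Hence at most $3\beta$ edges of $\mathcal H$ leave its black vertices. By expansion, either black or white occurs on at most $36\beta$ vertices of $\mathcal H$. That color then occurs on at most $111\beta$ paths, each with $2L+2$ vertices. This proves the first claim.

By connectivity, $U$ is determined by the grey vertices and the colors of their at most $3\beta$ neighbors. This proves the second. ∎

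**Codewords and tables:** Let $n=\lceil Nk/R\rceil$ and $\ell=n/(2N)$. Split the coordinates into $2N$ blocks, one per vertex, of sizes $\ell_v\in\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$. Set
$$\zeta=N^{-1/4},\qquad R_0=\frac{Nk}{n}-\zeta,\qquad D_0=e^{-2R_0},\qquad\theta_0=1-D_0 .$$
For all ordered pairs $(u,v)$ and all $a\in[K]$, draw independent vectors $g_{uv}(a)\sim\mathcal N(0,\theta_0p_{uv}I_{\ell_v})$. On block $v$, the reconstructions are
$$\hat x_v(A)=\sum_{u\in\mathcal A}g_{uv}(a_u),\qquad \hat y_v(B)=\sum_{u\in\mathcal B}g_{uv}(b_u).$$
On each block, one reconstruction depends only on the word at $v$, and the other only on the neighboring words. Consequently $\hat x^\top\hat y=\sum_{uv\in\mathcal E}\mathcal L_{uv}(a_u,b_v)$, where
$$\mathcal L_{uv}(a,b)=g_{uu}(a)^\top g_{vu}(b)+g_{uv}(a)^\top g_{vv}(b).\tag{1}$$

### B. Bounds

**Theorem 2.** There are absolute constants $c_1,C_1>0$ with the following property. If $R>R^*$, $\delta\in(0,1]$ and $\delta k\ge C_1\max(R,\ln k)$, then some $(R,K,2+\delta)$ scheme has loss at most $K^{-c_1\delta}$. Its tables have at most $3K^3$ entries in total.

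For example, take $\delta=1$ and hold the number $k/R$ of coordinates per word at a large constant. The loss then vanishes exponentially as $R\to\infty$.

**Proof.** Let $\gamma\in(0,1)$ be a small absolute constant, fixed below, and take $C_1$ large in terms of $\gamma$. Since $3(3L+1)\le12/\delta\le k$, we can choose $h$ so that
$$K^{\gamma\delta/16}\le N\le K^{\gamma\delta/8}.$$
In particular $N\le K$, which gives the bound on the tables. Moreover, $N$ is large, $\max(k,e^{2R})\le\sqrt N$, $N\le n\le N^2$, $R_0\ge\frac12$, and $0\le R-R_0\le2\zeta$.

Let $\mathcal C$ be the collection of codewords $g_{uv}(a)$ with $u\in\mathcal A$. Draw $A$ uniformly and $Z\sim\mathcal N(0,I_n)$, independently of each other and of $\mathcal C$, and put
$$X^*=\hat x(A)+\sqrt{D_0}\,Z .$$
Let $\eta$ be the expected total variation distance between the law of $X^*$ given $\mathcal C$ and $\mathcal N(0,I_n)$. We first show that $\eta\le N^{-3}$.

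*Information densities.* For nonempty $U\subset\mathcal A$, consider the conditional density of $X^*$ given only the selected vectors $g_{uv}(a_u)$ with $u\in U$. Let $\imath_U$ be the logarithm of its ratio to the standard Gaussian density, evaluated at $X^*$.

This is a sum of independent terms, one per coordinate. A coordinate in block $v$, with $p=p_v(U)$, contributes a term distributed as
$$-\tfrac12\ln(1-\theta_0p)+\sqrt{\theta_0p}\;\xi\xi',$$
where $\xi,\xi'$ are independent standard normals.

The mean of this term equals $pR_0$ for $p\in\{0,1\}$. For $p\in\{\frac13,\frac23\}$ it is at most $(p-c)R_0$, uniformly in $R_0\ge\frac12$. This follows from strict convexity in $p$ for bounded $R_0$, and from the bound $\frac12\ln3$ for large $R_0$.

Since $|\ell_v-\ell|<1$ and $\sum_v(\ell_v-\ell)=0$, we have $\sum_v\ell_vp_v(U)\le2\ell|U|+2t(U)$. Also $2\ell R_0=k-2\ell\zeta$. Therefore
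$$\begin{aligned}\mathbb E\imath_U-k|U|&\le-2\ell\zeta|U|+2R_0t(U)-cR_0(\ell-1)\beta(U)\\&\le-2\ell\zeta|U|-2c_2k\beta(U)\end{aligned}\tag{2}$$
for an absolute $c_2>0$. The second step uses Lemma 1 and $R\le\delta k/C_1$.

Write $\bar\imath_U=\imath_U-\mathbb E\imath_U$. For $U\ne\mathcal A$, consider $\bar\imath_U$ if $|U|\le N/2$, and $\bar\imath_U-\bar\imath_{\mathcal A}$ otherwise. This variable is a sum of at most $4t(U)(\ell+1)\le Ck\beta(U)/\delta$ independent centered terms with bounded subexponential norms. By Bernstein's inequality, it exceeds $c_2k\beta(U)$ with probability at most $K^{-\gamma\delta\beta(U)}$, for a suitable absolute $\gamma\le c_2$. This fixes $\gamma$. Similarly, $\Pr(\bar\imath_{\mathcal A}>\zeta n/2)\le e^{-c\sqrt N}$.

Let $\mathcal G$ be the event that
$$\imath_{\mathcal A}-kN\le-\zeta n/2\quad\text{and}\quad\imath_U-k|U|\le-c_2k\beta(U)\ \text{ for all }\emptyset\ne U\ne\mathcal A .$$
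For $|U|>N/2$, the first term in (2) absorbs $\zeta n/2$. So (2), Lemma 1 and a union bound give
$$\Pr(\mathcal G^c)\le e^{-c\sqrt N}+\sum_{\beta\ge1}(8NK^{-\gamma\delta})^\beta\le CN^{-7}.$$

*Soft covering.* Let $r_{\mathbf a}(x)$ be the density of $\mathcal N(\hat x(\mathbf a),D_0I)$ relative to $\mathcal N(0,I)$. Given $\mathcal C$, the relative density of $X^*$ is $r=K^{-N}\sum_{\mathbf a}r_{\mathbf a}$. Let $\tilde r$ retain only the terms for which $x$ and the codewords selected by $\mathbf a$ satisfy $\mathcal G$.

Evaluate these functions at a standard Gaussian $X$ independent of $\mathcal C$. Then $\mathbb E[r\mid X]=1$ and $\mathbb E(r-\tilde r)=\Pr(\mathcal G^c)$, so
$$2\eta=\mathbb E|r-1|\le2\Pr(\mathcal G^c)+\sqrt{\mathbb E\operatorname{Var}(\tilde r\mid X)} .$$
Given $X$, two terms whose indices agree nowhere are independent. At most a fraction $K^{-|U|}$ of the pairs $(\mathbf a,\mathbf a')$ agree exactly on $U$. For such a pair, averaging $r_{\mathbf a'}$ over the codewords not shared with $\mathbf a$ gives $e^{\imath_U}$. The remaining factor $r_{\mathbf a}$ turns the law of $X$ into that of $X^*$. Hence
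$$\mathbb E\operatorname{Var}(\tilde r\mid X)\le\sum_{U\ne\emptyset}\mathbb E\big[e^{\imath_U-k|U|}\mathbf 1_{\mathcal G}\big]\le e^{-\zeta n/2}+\sum_{\beta\ge1}(8NK^{-c_2})^\beta\le CN^{-7}.$$
It follows that $\eta\le N^{-3}$.

*Encoding.* For each $\mathcal C$, couple $X\sim\mathcal N(0,I_n)$ maximally with $X^*$. The encoder draws $A$ from its conditional law given $(X,\mathcal C)$. Encode $Y$ independently in the same way.

Averaged over the codewords, $\hat x\sim\mathcal N(0,\theta_0I)$ is independent of $Z$. Thus
$$\mathbb E(X^{*\top}Y^*-\hat x^\top\hat y)^2=n(1-\theta_0^2)=n\phi(D_0).$$
By Cauchy–Schwarz, $\mathbb E\|X-X^*\|^2\le Cn\sqrt\eta$. This quantity is also the mean square of each term on the right of
$$X^\top Y-X^{*\top}Y^*=(X-X^*)^\top Y+X^{*\top}(Y-Y^*).$$
The average distortion per coordinate is therefore at most $\phi(D_0)+C\eta^{1/4}$. The average loss is at most $C\zeta+Ce^{2R}\eta^{1/4}\le CN^{-1/4}$. Fixing the codewords and the encoders' randomness completes the proof. ∎

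**Higher rates with the same tables:** The construction can be layered in the manner of [1]. As there, overload is handled at a variable rate.

**Corollary 1.** Under the hypotheses of Theorem 2, and after adjusting $c_1,C_1$, the following holds for every $M\le K^{c_1\delta}$. There is a variable-rate scheme with shared randomness, expected rate at most $MR+K^{-c_1\delta}$, and distortion per coordinate at most $(1+K^{-c_1\delta})\Gamma(MR)$. Outside an overload event of probability at most $K^{-c_1\delta}$, it decodes by a weighted sum of $M^2$ queries to each table in (1).

**Proof.** We may assume $M\le N^{1/8}$. Let the encoder draw $Z$ together with $A$. Since $Z$ is standard Gaussian and independent of $(A,\mathcal C)$, it can be encoded in turn with the same codewords.

After $M$ rounds we have uniform indices $A^{(0)},\dots,A^{(M-1)}$ and a Gaussian residual $Z$, independent of each other and of $\mathcal C$. Redefine
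$$\hat x=\sum_{j<M}D_0^{j/2}\hat x(A^{(j)}),\qquad\sigma^2=D_0^M,\qquad X^*=\hat x+\sigma Z .$$
Then $\hat x^\top\hat y$ is a weighted sum of the stated form. The overload event $X\ne X^*$ has probability at most $M\eta\le N^{-2}$, so $\mathbb E\|X-X^*\|^2\le Cn/N$.

One bit signals overload. In that case the encoder appends $X-X^*$ rounded to $\sigma\mathbb Z^n$, using $O(MR+|X_t-X_t^*|)$ nats for coordinate $t$, and the decoder multiplies the corrected reconstructions directly. The added expected rate is $O(N^{-1/2})$.

The reconstruction error is $e=\sigma Z+q$, where the rounding error $q$ satisfies $\mathbb E\|q\|^2\le n\sigma^2/N^2$. With primes referring to $Y$, the inner-product error is $e^\top Y+X^\top e'-e^\top e'$. It equals
$$\sigma Z^\top\hat y+\sigma\hat x^\top Z'+\sigma^2Z^\top Z'$$
plus the terms $q^\top Y$, $\sigma Z^\top(Y-Y^*)$ and $-\sigma q^\top Z'$, their mirror images, and $-q^\top q'$. Each added term has mean square $O(n\sigma^2/N)$; for the last one, use $n\le N^2$.

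Two layers choose the same word at a vertex with probability $1/K$, so $\mathbb E\|\hat x\|^2\le n(1-\sigma^2+C/K)$. The displayed expression thus has mean square at most $n\phi(\sigma^2)+Cn\sigma^2/K$. Finally, $\sigma^2\le e^{-2MR}(1+CN^{-1/8})$. ∎

**Longer vectors:** Subtracting a constant from one table makes the error of a scheme centered, without increasing its loss. If such schemes act on disjoint sets of coordinates, their losses average with weights proportional to their dimensions. In particular, one set of tables serves arbitrarily long vectors.

**At most two lookups per word:** Here we mix graph quantizers with ordinary block quantizers, for which we need a version of the classical bound of [5].

**Lemma 2.** For fixed $R$, there is an $(R,K,1)$ scheme with $N=1$, $n=\lceil k/R\rceil$ and loss at most $\frac{R\ln k}{2k}+O(\frac{\ln\ln k}k)$.

**Proof.** Draw $K$ independent uniform unit vectors. Let $u$ be the one maximizing $u^\top X$, and set $\hat x=su$ with $s=\mathbb E\,u^\top X$.

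The cosine between $X$ and a uniform unit vector has density at least $c\sqrt n\,y(1-y^2)^{(n-3)/2}$ at $y\in[0,1]$. It therefore exceeds $\sqrt{1-v}$ with probability at least $cv^{(n-1)/2}/\sqrt n$. Choose $v$ to make this equal to $(\ln n)/K$. Then
$$v\le D\Big(1+\frac{\ln n+O(\ln\ln n)}n\Big).$$
The best cosine exceeds $\sqrt{1-v}$ with probability at least $1-1/n$, and is independent of $\|X\|$. As $\mathbb E\|X\|\ge\sqrt{n-1}$, we get $1-s^2/n\le v+O(1/n)$.

By rotational invariance, $\mathbb E\hat x\hat x^\top=\mathbb EX\hat x^\top=(s^2/n)I$. With an independent codebook for $Y$ and a table of inner products, the average distortion per coordinate is $\phi(1-s^2/n)$. Now use $\phi(x)\le\phi(D)+2\theta(x-D)$. ∎

Let $1\le\tau\le2$. Take $\delta=C\ln k/k$, with $C$ so large that Theorem 2 gives loss at most $k^{-2}$. Use Lemma 2 for a rational fraction $\alpha$ of the words and Theorem 2 for the rest, where
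$$\min(1,2-\tau+\delta)\le\alpha\le\min(1,2-\tau+2\delta).$$
This costs at most $\alpha+(1-\alpha)(2+\delta)\le\tau$ lookups per word. The first part holds at most a fraction $\alpha(1+R/k)$ of the coordinates. Hence
$$\varepsilon^*\le(2-\tau+2\delta)\Big(\frac{R\ln k}{2k}+O\Big(\frac{\ln\ln k}k\Big)\Big)+\frac1{k^2}.$$
This proves the upper bounds in Theorem 1(a) and (b). Part (c) follows from Theorem 2.

## III. Limits of Fast Inner-Product Computation

From now on, constants may depend on $R$ and on nothing else. Fix a scheme with loss $\varepsilon$.

A *cover* is a family of vertex sets $V_1,\dots,V_m$ such that every vertex lies in some set, and both ends of every edge lie in a common set. The connected components form one example. Define
$$w=\sum_i|V_i|-2N,\qquad\Lambda=n\varepsilon+kw+m .$$
Let $A_i$ be the tuple of words of $A$ indexed by $V_i$, and let $k_i=k|V_i\cap\mathcal A|$. Then $\sum_ik_i\le nR+kw$. For $T\subset[m]$, put
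$$A_T=(A_i)_{i\in T},\qquad\hat X_T=\mathbb E[X\mid A_T],\qquad\Sigma_T=\operatorname{Cov}(\hat X_T).$$
We drop the subscript when $T=[m]$, and set
$$\Omega=I-\Sigma=\operatorname{Cov}(X-\hat X),\qquad G_T=\Sigma-\Sigma_T=\operatorname{Cov}(\hat X-\hat X_T).$$
Note that $G_T$ decreases as $T$ grows. The objects $B_T,\hat Y_T$, and all primed quantities, are defined in the same way from $Y$.

Let $\tilde\Omega$ be obtained from $\Omega$ by raising all eigenvalues below $D/8$ to $D/8$. Define the nonnegative quantities
$$\kappa=\mathbb E\,\mathrm{KL}\big(P_{X|A}\,\big\|\,\mathcal N(\hat X,\tilde\Omega)\big),\qquad J=nR-H(A)+\kappa .$$

**Lemma 3.** We have $J+J'\le2n\varepsilon$. Moreover, each of
$$\mathbb E(\hat s-\hat X^\top\hat Y)^2,\qquad\|\Omega-DI\|_F^2,\qquad\operatorname{tr}\Omega-nD$$
is at most $Cn\varepsilon$, and likewise for $\Omega'$.

**Proof.** For $x\in[0,1]$, put $\tilde x=\max(x,D/8)$ and $\psi(x)=\ln(\tilde x/D)+x/\tilde x-1$. We claim that
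$$\phi(x)-\phi(D)-2D\theta\psi(x)\ge c(x-D)^2.\tag{3}$$
For $x\ge D/8$, the left side has derivative $2(x-D)(\theta-x)/x$. It vanishes at $D$, with positive second derivative. At $x=1$ it equals $\theta(1-D-4RD)$, which is positive because $R>R^*$. This gives (3) on $[D/8,1]$. For $x<D/8$ we have $\psi(x)<-2$, so the left side is at least $4D\theta-2D>0$.

Since $h(X\mid A)=\frac n2\ln(2\pi e)-H(A)$, we have $J=\frac12\operatorname{tr}\psi(\Omega)$. So (3) gives
$$\operatorname{tr}\phi(\Omega)-n\phi(D)\ge4D\theta J+c\|\Omega-DI\|_F^2.\tag{4}$$
Next, $\mathbb E[X^\top Y\mid A,B]=\hat X^\top\hat Y$, and the mean square error of this estimate is
$$n-\operatorname{tr}(\Sigma\Sigma')\ge n-\tfrac12\operatorname{tr}\Sigma^2-\tfrac12\operatorname{tr}\Sigma'^2=\tfrac12\operatorname{tr}\phi(\Omega)+\tfrac12\operatorname{tr}\phi(\Omega').$$
Hence
$$4D\theta\,n\varepsilon\ge\mathbb E(\hat s-\hat X^\top\hat Y)^2+\tfrac12[\operatorname{tr}\phi(\Omega)-n\phi(D)]+\tfrac12[\operatorname{tr}\phi(\Omega')-n\phi(D)].$$
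Together with (4), this proves all the claims except the one on $\operatorname{tr}\Omega$. That one follows from $2\theta(x-D)=\phi(x)-\phi(D)+(x-D)^2$. ∎

For matrices, write $M_1\approx M_2$ if $\|M_1-M_2\|_F^2\le C\Lambda$, uniformly over any subsets of $[m]$ involved. All matrices below have bounded operator norm, so such relations can be added and multiplied a bounded number of times. Lemma 3 gives $G_T\approx\theta I-\Sigma_T$.

The next lemma says that a nearly optimal encoder cannot describe the same directions twice.

**Lemma 4.** For every orthogonal projection $P$ and every $T$,
$$I(A_T;PX,A_{T^c})\le J+kw+\frac4D\operatorname{tr}(PG_{T^c}).\tag{5}$$
Consequently, for disjoint $S,T$ and any matrix $\Theta$ of bounded operator norm,
$$G_{S^c}^{1/2}\Theta\approx0\ \text{ and }\ G_{T^c}^{1/2}\Theta\approx0\quad\Longrightarrow\quad\Sigma_{S\cup T}\Theta\approx0.\tag{6}$$
For $S=\emptyset$, the first hypothesis is automatic.

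**Proof.** First,
$$I(A_T;A_{T^c})\le\sum_ik_i-H(A)\le nR+kw-H(A).$$
Let $\varphi$ be the density of $\mathcal N(0,P\tilde\Omega P)$ on the range of $P$. Nonnegativity of divergence and data processing give, respectively,
$$\begin{aligned}h(PX\mid A_{T^c})&\le-\mathbb E\ln\varphi(PX-P\hat X_{T^c}),\\h(PX\mid A)&\ge-\mathbb E\ln\varphi(PX-P\hat X)-\kappa .\end{aligned}$$
The two error covariances differ by $PG_{T^c}P$, and $\tilde\Omega\succeq\frac D8I$. Subtracting gives
$$I(A_T;PX\mid A_{T^c})\le\kappa+\frac4D\operatorname{tr}(PG_{T^c}),$$
and (5) follows.

For disjoint $S,T$, the Gaussian maximum-entropy bound and the chain rule give
$$\tfrac12\operatorname{tr}(P\Sigma_{S\cup T})\le I(A_S,A_T;PX)\le I(A_S;PX,A_{S^c})+I(A_T;PX,A_{T^c}).$$
Apply (5), with $P$ the projection onto the positive eigenspace of $\Sigma_{S\cup T}-\frac8D(G_{S^c}+G_{T^c})$. The positive part of this matrix then has trace at most $C\Lambda$. Under the hypotheses of (6), this yields $\operatorname{tr}(\Theta^\top\Sigma_{S\cup T}\Theta)\le C\Lambda$, and hence $\Sigma_{S\cup T}\Theta\approx0$. ∎

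We will also need to round an approximate orthogonal decomposition to an exact one, with constants independent of the number of parts.

**Lemma 5.** Let $\Pi_T$, $T\subset[m]$, be symmetric matrices of bounded operator norm with $\Pi_{[m]}\approx I$. Suppose that for all disjoint $S,T$,
$$\Pi_S\Pi_T\approx0,\qquad\Pi_{S\cup T}\approx\Pi_S+\Pi_T .$$
Then there are mutually orthogonal projections $P_1,\dots,P_m$ with sum $I$ such that $P_T=\sum_{i\in T}P_i$ satisfies $P_T\approx\Pi_TP_T$ for every $T$.

**Proof.** Since $\Pi_T(I-\Pi_T)\approx\Pi_T\Pi_{T^c}\approx0$, we may round eigenvalues and assume that each $\Pi_T$ is a projection. Expand
$$W_T=2\Pi_T-I=\sum_{\omega\subset[m]}(-1)^{|\omega\cap T|}\,\hat W_\omega .$$
Parseval's identity gives $\sum_\omega\hat W_\omega^2=I$. Put $F_i=\hat W_{\{i\}}^2$ and $F_S=\sum_{i\in S}F_i$.

From $W_T+W_{T^c}\approx0$ we get $\hat W_\emptyset\approx0$. For fixed $S$, we have $W_T\approx2\Pi_{T\cap S}+2\Pi_{T\setminus S}-I$. As a function of $T$, the right side has no coefficients at sets $\omega$ that meet both $S$ and $S^c$. A uniformly random $S$ splits each $\omega$ of size at least two with probability at least $\frac12$. Hence
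$$\operatorname{tr}(I-F_{[m]})=\sum_{|\omega|\ne1}\|\hat W_\omega\|_F^2\le C\Lambda.\tag{7}$$
Similarly, $W_T\Pi_{S^c}\approx W_{T\setminus S}\Pi_{S^c}$, and the right side does not depend on $T\cap S$. So $\sum_{i\in S}\|\hat W_{\{i\}}\Pi_{S^c}\|_F^2\le C\Lambda$, that is,
$$F_S^{1/2}\Pi_{S^c}\approx0.\tag{8}$$
It follows that $F_S^{1/2}F_{S^c}^{1/2}\approx F_S^{1/2}(\Pi_S+\Pi_{S^c})F_{S^c}^{1/2}\approx0$. Averaging over $S$ gives $\sum_{i\ne j}\operatorname{tr}(F_iF_j)\le C\Lambda$. By (7), $\operatorname{tr}F_{[m]}^2\ge2\operatorname{tr}F_{[m]}-n\ge n-C\Lambda$. Therefore
$$\sum_i\operatorname{tr}F_i^2\ge n-C\Lambda .$$

List the eigenvalues of all the $F_i$ together as $\nu_1\ge\nu_2\ge\cdots$, with corresponding unit eigenvectors $v_1,v_2,\dots$. They lie in $[0,1]$ and sum to at most $n$. Hence $\sum_{j\le n}\nu_j\ge\sum_j\nu_j^2\ge n-C\Lambda$.

Let $\Xi$ be the square matrix with columns $\sqrt{\nu_j}v_j$, $j\le n$. Since $\Xi\Xi^\top\preceq I$, the orthogonal factor $Q$ in its polar decomposition satisfies
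$$\|Q-\Xi\|_F^2\le n-\|\Xi\|_F^2\le C\Lambda .$$
Let $E_i$ be the diagonal projection selecting the columns that came from $F_i$, and set $P_i=QE_iQ^\top$. With $E_S=\sum_{i\in S}E_i$, we have $\Xi E_S\Xi^\top\preceq F_S$. So (8) gives $\Pi_{S^c}P_S\approx\Pi_{S^c}\Xi E_SQ^\top\approx0$. Since $\Pi_{S^c}\approx I-\Pi_S$, the claim follows. ∎

**Rigidity:** We can now show that the groups of a cover describe mutually orthogonal subspaces, as they would in a product quantizer.

**Theorem 3.** For every scheme of rate $R>R^*$ and every cover, there are mutually orthogonal projections $P_1,\dots,P_m$ with sum $I$ such that, for every $T\subset[m]$,
$$\mathbb E\|P_T(\hat X-\hat X_T)\|^2=\operatorname{tr}(P_TG_T)\le C\Lambda .$$

**Proof.** On $L^2(X)\otimes L^2(Y)$, consider the orthogonal projection
$$(\mathrm{Id}-\mathbb E[\,\cdot\mid A_T])\otimes(\mathrm{Id}-\mathbb E[\,\cdot\mid B_{T^c}]).$$
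Each lookup is a function of some pair $(A_i,B_i)$. The first factor annihilates it if $i\in T$, and the second does so otherwise. Thus this projection annihilates $\hat s$.

It maps $\hat X^\top\hat Y$ to $(\hat X-\hat X_T)^\top(\hat Y-\hat Y_{T^c})$, whose mean square is $\operatorname{tr}(G_TG'_{T^c})$. By Lemma 3,
$$G_T^{1/2}(G'_{T^c})^{1/2}\approx0\quad\text{for all }T.\tag{9}$$

Apply (6) with $S=\emptyset$, first to $X$ with $\Theta=G'_T$, and then to $Y$ with $\Theta=G_T^{1/2}$. This gives
$$\Sigma_TG'_T\approx0,\qquad G_T^{1/2}\Sigma'_T\approx0.\tag{10}$$
Substituting $G_T\approx\theta I-\Sigma_T$ and $G'_T\approx\theta I-\Sigma'_T$, we obtain $\theta\Sigma_T\approx\Sigma_T\Sigma'_T\approx\theta\Sigma'_T$. Put $\Pi_T=\Sigma_T/\theta$. Then (10) and (9) yield
$$G_T^{1/2}\Pi_T\approx0,\qquad G_{T^c}^{1/2}(I-\Pi_T)\approx0.\tag{11}$$

Let $S,T$ be disjoint. Since $G_{S^c}\preceq G_T$, (11) gives $G_{S^c}^{1/2}\Pi_T\approx0$. By (6), $\Pi_S\Pi_T\approx0$. The same relations hold with $S$ and $T$ exchanged.

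Combining them with (11) shows that $\Theta=I-\Pi_S-\Pi_T$ satisfies both hypotheses of (6). Hence
$$\Pi_{S\cup T}\approx\Pi_{S\cup T}(\Pi_S+\Pi_T).$$
Also, $G_{S\cup T}\preceq G_T$ and (11) give $(I-\Pi_{S\cup T})\Pi_T\approx0$, and likewise for $\Pi_S$. Therefore $\Pi_{S\cup T}\approx\Pi_S+\Pi_T$.

Finally, $\Pi_{[m]}\approx I$, so Lemma 5 applies. By (11), $G_T^{1/2}P_T\approx G_T^{1/2}\Pi_TP_T\approx0$, which is the claim. ∎

**The cost of each group:** In a nearly optimal scheme, the quantization error is nearly Gaussian. The information density on the $i$th subspace should then fluctuate by about $\sqrt{k_i}$. But it can rarely exceed $k_i$ by much, and its mean must be close to $k_i$. The next theorem measures the cost of this conflict. We write $\ln_+x=\max(\ln x,0)$.

**Theorem 4.** For $R>R^*$ there is $C_0=C_0(R)$ such that, for every scheme, every cover and all $\lambda,\rho\in(0,1)$,
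$$2n\varepsilon\ge(1-\rho)\sum_{i=1}^m\Big(\ln_+\frac{\lambda\sqrt{k_i}}{C_0}+\ln_+\frac{\lambda\sqrt{k'_i}}{C_0}\Big)-\frac{C_0\lambda}\rho(n\varepsilon+kw+m).$$

**Proof.** Take the projections of Theorem 3. Let $n_i=\operatorname{rank}P_i$ and $X_i=P_iX$. The $X_i$ are independent standard Gaussians on their subspaces. For $T\subset[m]$ and $i\notin T$, define
$$\Delta_i=n_iR-k_i+\frac12\|X_i\|^2-\frac1{2D}\|X_i-P_i\hat X_{T\cup\{i\}}\|^2 .$$
This is a function of $(X_i,A_T,A_i)$, with conditional means defined arbitrarily on null events. We will twice use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^F.\tag{12}$$

*Under the true law, the $\Delta_i$ are small.* For any fixed values of $A_T$ and $A_i$, the standard Gaussian integral of $e^{\Delta_i}$ over $X_i$ is $e^{-k_i}$. Let $F$ be the maximum of $(\Delta_i)_+$ over the $e^{k_i}$ values of $A_i$. Then $\mathbb Ee^F\le2$ when $X_i$ and $A_T$ are made independent. By (12),
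$$\mathbb E(\Delta_i)_+\le I(X_i;A_T)+\ln2 .$$
Independence of the $X_i$, inequality (5) and Theorem 3 now give
$$\sum_{i\notin T}\mathbb E(\Delta_i)_+\le I(P_{T^c}X;A_T)+m\le C\Lambda.\tag{13}$$
On the other hand,
$$-\mathbb E\Delta_i=k_i-n_iR+\frac{\operatorname{tr}(P_i\Omega)-n_iD+\operatorname{tr}(P_iG_{T\cup\{i\}})}{2D}.\tag{14}$$
Let $T$ contain each index independently with probability $\rho$. Then
$$\mathbb E_T\sum_{i\notin T}\operatorname{tr}(P_iG_{T\cup\{i\}})=\frac{1-\rho}\rho\,\mathbb E_T\operatorname{tr}(P_TG_T)\le\frac{C\Lambda}\rho .$$
The other terms of (14) contribute
$$(1-\rho)\Big[\sum_ik_i-nR+\frac{\operatorname{tr}\Omega-nD}{2D}\Big]\le C\Lambda,$$
by Lemma 3. Since $|x|=2x_+-x$, combining this with (13) yields
$$\mathbb E_T\sum_{i\notin T}\mathbb E|\Delta_i|\le C\Lambda/\rho.\tag{15}$$

*Under a Gaussian error, they are spread out.* Let $\mathbb Q$ keep the law of $A$ and draw $X$ from $\mathcal N(\hat X,\tilde\Omega)$. The divergence of the true law from $\mathbb Q$ is $\kappa\le J$.

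Under $\mathbb Q$, write $X=\hat X+Z_0+\sqrt{D/8}\,Z$, where $Z_0,Z$ are independent Gaussians and $Z$ is standard. Given $(A,Z_0)$, the $\Delta_i$ are independent. Completing the square shows that each is a constant minus $\theta/16$ times a noncentral chi-square variable with $n_i$ degrees of freedom.

Such a variable is a central $\chi^2_{n_i-1}$ plus an independent term. For $n_i\ge3$, its density is therefore at most $C/\sqrt{n_i}$. Hence
$$\mathbb E_{\mathbb Q}\big[e^{-\lambda|\Delta_i|}\mid A,Z_0\big]\le\frac C{\lambda\sqrt{n_i}}.\tag{16}$$

Fix $T$ and a large constant $C_0$. Consider only the indices $i\notin T$ with $\lambda\sqrt{k_i}>C_0$. Let $\mathcal I$ consist of those among them with $n_i\ge k_i/(2R+1)$. For $i\in\mathcal I$ we have $n_i\ge3$, and the bound in (16) is at most $C_0/(\lambda\sqrt{k_i})$. Applying (12) to $F=-\lambda\sum_{i\in\mathcal I}|\Delta_i|$ gives
$$\sum_{i\in\mathcal I}\ln\frac{\lambda\sqrt{k_i}}{C_0}\le J+\lambda\sum_{i\in\mathcal I}\mathbb E|\Delta_i| .$$
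For each remaining index, (14) gives $\mathbb E|\Delta_i|\ge k_i-n_i(R+\frac12)\ge k_i/2$. So $\ln(\lambda\sqrt{k_i}/C_0)\le\lambda\mathbb E|\Delta_i|$ for these as well. Altogether,
$$\sum_{i\notin T}\ln_+\frac{\lambda\sqrt{k_i}}{C_0}\le J+\lambda\sum_{i\notin T}\mathbb E|\Delta_i| .$$
Average over $T$ and use (15). Then add the same inequality for $Y$, use $J+J'\le2n\varepsilon$, and enlarge $C_0$ if necessary. ∎

It remains to choose covers. Suppose the lookup graph has $z$ isolated vertices. Their words are never read, so we may make them constant. Then $H(A)+H(B)\le(2N-z)k$, and Lemma 3 gives
$$2(nR-Nk)+kz\le J+J'\le2n\varepsilon.\tag{17}$$

**Fewer than two lookups per word:** We may assume $\varepsilon\le R\ln k/k$. By (17),
$$N=\frac{nR}k-O\Big(\frac{n\ln k}{k^2}\Big),\qquad z=O\Big(\frac{n\ln k}{k^2}\Big).$$
Take the connected components as the cover, so that $w=0$ and $m\le2N$. A graph with $2N$ vertices and at most $\tau N$ edges has at least $(2-\tau)N$ components. All but $z$ of them contain an edge, and thus have $k_i,k'_i\ge k$.

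Theorem 4 with $\rho=1/\ln k$ and $\lambda=1/\ln^2k$ gives
$$n\varepsilon\ge\Big(1-\frac1{\ln k}\Big)\big((2-\tau)N-z\big)\Big(\frac12\ln k-2\ln\ln k-C\Big)-\frac{Cn}k .$$
This is the lower bound in Theorem 1(a).

**Two lookups per word:** We may assume $\varepsilon\le R/2$, so that $N\ge nR/(2k)$ by (17). Let $m_0$ be the number of connected components. Applying Theorem 4 to them with $\lambda=\rho=\frac12$ shows that, for large $k$,
$$1\le m_0\le n\varepsilon.\tag{18}$$
Let $L=\lceil C_2k\rceil$, for a large constant $C_2$. We claim that $n\varepsilon\ge cN/L$. If $2N\le L$, this follows from (18), so assume $2N>L$.

A spanning forest has $2N-m_0$ edges, so it omits at most $m_0$ edges of the lookup graph. Extend it to a spanning tree by adding auxiliary edges.

The edges of this tree can be partitioned into subtrees with between $L$ and $3L$ edges each. To see this, root the tree and take a deepest vertex with at least $L$ edges below it. Each of its branches has at most $L$ edges, so some of them together form a piece with between $L$ and $2L$ edges. Remove this piece and repeat, attaching the final remainder to the last piece.

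There are $m\ge N/(3L)$ subtrees. Take their vertex sets, and add the endpoints of all omitted edges to the first set. This is a cover with
$$w\le m+2m_0,\qquad\max(k_i,k'_i)\ge Lk/2\quad\text{for all }i .$$
Theorem 4 with $\lambda=1/k$ and $\rho=\frac12$, together with (18), gives
$$2n\varepsilon\ge\frac m2\ln\frac{\sqrt{C_2/2}}{C_0}-C(n\varepsilon+m),$$
where $C$ does not depend on $C_2$. For $C_2$ large, this yields $n\varepsilon\ge cm$, which proves the claim.

Since $N/L\ge cn/k^2$, we conclude that $\varepsilon\ge c/k^2$. This is the lower bound in Theorem 1(b), and completes the proof of Theorem 1. ∎

## References

[1] I. Kaplan and O. Ordentlich, "High-rate nested-lattice quantized matrix multiplication with small lookup tables," arXiv:2505.13164, 2025.

[2] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[3] H. Jégou, M. Douze, and C. Schmid, "Product quantization for nearest neighbor search," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2011.

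[4] E. Liberty, A. Padaki, and A. Ingber, "Provably near-optimal PQ in the extended Zador model," arXiv:2611.31579, 2026.

[5] A. D. Wyner, "Communication of analog data from a Gaussian source over a noisy channel," *Bell Syst. Tech. J.*, 1968.

[6] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, part one: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[7] O. Ordentlich and Y. Polyanskiy, "High-rate quantized matrix multiplication I," arXiv:2601.17187, 2026.

[8] A. Babenko and V. Lempitsky, "Additive quantization for extreme vector compression," in *Proc. CVPR*, 2014.

[9] R. Venkataramanan and S. Tatikonda, "The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding," arXiv:1401.5272, 2014.

[10] A. J. Viterbi and J. K. Omura, "Trellis encoding of memoryless discrete-time sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1974.

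[11] M. J. Wainwright, E. Maneva, and E. Martinian, "Lossy source compression using low-density generator matrix codes: Analysis and algorithms," *IEEE Trans. Inf. Theory*, 2010.

[12] A. Tseng, Q. Sun, D. Hou, and C. De Sa, "QTIP: Quantization with trellises and incoherence processing," in *Proc. NeurIPS*, 2024.

[13] A. Babenko and V. Lempitsky, "Tree quantization for large-scale similarity search and classification," in *Proc. CVPR*, 2015.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[15] W. T. Gowers and O. Hatami, "Inverse and stability theorems for approximate representations of finite groups," *Sbornik: Mathematics*, 2017.

[16] M. de la Salle, "Orthogonalization of positive operator valued measures," arXiv:2103.14126, 2021.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, 2015.
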